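# Shape derivatives for particle-carrying peristaltic pumps by Lorentz reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the boundary formula of Bonnet, Liu, Veerapaneni and Zhu for the shape derivative of a generic cost functional of a peristaltic pump carrying a rigid particle. We differentiate the flow at fixed points of space. The derivative is again a Stokes flow exerting no force or torque on the particle, so one application of the reciprocal theorem pairs it with the adjoint flow. The particle term is an exact time derivative, because the adjoint force and torque obey the costate equation of a passive tracer. No mixed weak formulation or energy-momentum tensor is needed. We also prove that the derivative and the adjoint state exist, and we remove a dependence of the original adjoint equation on the arbitrary constant in the pressure.

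**Key words.** Shape sensitivity analysis, reciprocal theorem, Stokes flow, particulate flows

## 1. Introduction

A peristaltic pump moves a fluid, and whatever is suspended in it, by sending a wave along the walls of a channel. Designing the wave by a gradient method requires the derivatives of quantities such as power loss and flow rate with respect to the wall shape. For a fluid without particles, Walker and Shelley [13] computed such derivatives, and Bonnet, Liu and Veerapaneni [1] expressed them through boundary quantities. A freely suspended particle makes the problem harder, since a change of the wall alters its whole trajectory.

This case was treated by Bonnet, Liu, Veerapaneni and Zhu [2]. Their main result, the proposition closing their Section 3.3, gives the derivative of a generic functional in terms of boundary values of the flow and of one adjoint flow. Their proof takes the Lagrangian derivative of a five-field weak formulation, which produces domain integrals of an energy-momentum tensor. It then combines eight weak equations, proves a conservation law for the tensor, and evaluates its flux on the walls, the particle and the end sections. We know of no other proof.

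The present work makes two contributions. First, we obtain the same formula (Proposition 4) without creating those domain integrals. The proof consists of an integration by parts along the wall, the reciprocal theorem, and the product rule in time. Second, we settle some points that [2] takes for granted: differentiability, solvability of the adjoint problem, and the passage of the particle through an end section. The adjoint torque equation of [2] agrees with ours for one normalization of the pressure and contains an extra term otherwise (Remark 5).

The tools are classical. Differentiation at fixed points is Hadamard's method [5]. Its use in Stokes flow goes back to Pironneau [9], and the closest instance is the study of resistance tensors by Moreau, Ishimoto and Privat [7]. Reciprocity was applied to force-free bodies by Stone and Samuel [11] and to wall-driven channels by Michelin and Lauga [6]. Costate equations come from optimal control [10]; see [4] for moving interfaces in Stokes flow. The stress potential in Lemma 2 is that of plane elasticity [8], and the variation of the wall velocity is computed as in [1, 2].

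Section 2 states the problem, Section 3 proves the formula, and Section 4 concludes. The two existence statements are proved in Appendix A.

## 2. Problem formulation

### 2.1. Wall and particle motion

We work in the wave frame, with wavelength, wave speed and viscosity equal to one. Periodic fields are regarded as fields on the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$. We write $\langle a,b\rangle_S$ for the integral of $a\cdot b$ over $S$, or for the corresponding duality product.

**Wall geometry.** The channel lies between two disjoint closed curves $\Gamma^\pm$ that go once around the cylinder. We set $\Gamma=\Gamma^+\cup\Gamma^-$, and $\ell$ denotes on each wall the length of that wall. A vertical segment crosses the channel from $z^-\in\Gamma^-$ to $z^+\in\Gamma^+$. Cutting along it gives a planar cell with end sections $\Gamma_0$ at $x_1=0$ and $\Gamma_L$ at $x_1=1$.

On every boundary curve, $s$ is the arclength, $\tau$ the unit tangent and $n$ the unit normal pointing out of the fluid, with
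$$\partial_s\tau=\kappa n,\qquad \partial_sn=-\kappa\tau .$$
For a vector $a$ we put $a_s=a\cdot\tau$ and $a_n=a\cdot n$.

**Rigid particle motion.** The particle occupies a closed simply connected region $\omega(t)$ with contour $\gamma(t)$, and the fluid occupies the rest $\Omega(t)$ of the channel. The position of the particle is $q=(X,\phi)\in\mathbb R^3$, where $X$ is its centroid and $\phi$ its rotation angle. If $r$ is the rotation by $\pi/2$, the rigid velocity fields are spanned by
$$\rho_1=e_1,\qquad \rho_2=e_2,\qquad \rho_3=r(x-X).$$
A dot denotes the time derivative following material points of the particle, so that $\dot x=\sum_i\dot q_i\rho_i$.

As in [2], the boundaries are smooth and the particle avoids contact during $[0,T]$. It suffices that $\Gamma$ and $\gamma$ be of class $C^4$, which includes the quintic splines used there.

### 2.2. Forward problem

Let $D[u]=\frac12(\nabla u+\nabla u^{\mathsf T})$ and $\sigma=-pI+2D[u]$. We call $(u,p)$ a *Stokes flow* if $\operatorname{div}\sigma=0$ and $\operatorname{div}u=0$. The traction $\sigma n$ is denoted by $f$ on $\Gamma$ and by $h$ on $\gamma$. Given $q(0)$, the forward problem asks for $q(t)$ and a periodic Stokes flow in $\Omega(t)$ such that
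$$u=\ell\tau\ \text{ on }\Gamma,\qquad u=\dot x\ \text{ on }\gamma,\qquad \langle h,\rho_i\rangle_\gamma=0\quad(i=1,2,3).\tag{1}$$
We extend $u$ by $\dot x$ inside $\omega$. The constant in $p$ may be fixed by $\int_\Omega p=0$ or by $\langle h,x\rangle_\gamma=0$; our proofs apply to both choices. The solution lies in $H^3(\Omega)\times H^2(\Omega)$ (Appendix A.1), so $\nabla u$ and $p$ are continuous up to the boundary.

**Boundary values.** Writing $\operatorname{div}u=0$ and the definition of $\sigma$ in the frame $(\tau,n)$ gives, for any Stokes flow,
$$\begin{aligned}
n\cdot\partial_nu&=-\tau\cdot\partial_su, & \tau\cdot\sigma n&=\tau\cdot\partial_nu+n\cdot\partial_su,\\
n\cdot\sigma n&=-p-2\tau\cdot\partial_su,\qquad & \tau\cdot\sigma\tau&=-p+2\tau\cdot\partial_su .
\end{aligned}\tag{2}$$
For the forward solution it follows that
$$\partial_su=\kappa\ell n,\qquad \partial_nu=(f_s-\kappa\ell)\tau,\qquad \sigma\tau=f_sn-p\tau\qquad\text{on }\Gamma.\tag{3}$$
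Applying (2) to $u$ minus the rigid velocity of the particle gives, on the fluid side,
$$\nabla u=\dot\phi\,r+h_s\,\tau\otimes n\qquad\text{on }\gamma.\tag{4}$$

In particular, $\nabla u_1$ jumps by $h_s\tau_1n$ across $\gamma$. On $\Gamma_L\cap\gamma$ this jump vanishes except at transversal intersections, which are isolated. Thus $u_1$ is differentiable at almost every point of $\Gamma_L$, wherever the particle is.

### 2.3. Objective functionals

The generic functional of [2] is
$$J(\Gamma)=\int_{\omega(T)}G\,dV+\int_0^T\Big\{\int_\Gamma F(f,\Gamma)\,ds+\int_{\Gamma_L}H(u_1)\,ds\Big\}dt,\tag{5}$$
with densities whose smoothness is specified in Section 3.1. We abbreviate
$$K=F-f\cdot\partial_fF\ \text{ on }\Gamma,\qquad g=\partial_{u_1}H(u_1)\ \text{ on }\Gamma_L .$$
We require at each time that
$$\langle\partial_fF,n\rangle_\Gamma=0.\tag{6}$$
This holds whenever $\int_\Gamma F\,ds$ does not depend on the pressure constant. It is implicit in [2], where $\partial_fF$ is the wall velocity of an incompressible adjoint flow.

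## 3. Shape sensitivities

We first fix notation (Section 3.1), then describe the derivative of the flow (Section 3.2) and deduce the general formula (Section 3.3). Section 3.4 lists its special cases.

### 3.1. Shape perturbations: an overview

**Transformations.** Let $\Theta$ be the space of periodic Lipschitz vector fields $\theta$ with $\theta_1=0$ on $\Gamma_L$. It contains the transformation velocities of [2]. The perturbed wall is $\Gamma_\eta=(I+\eta\theta)(\Gamma)$, with length element $j_\eta\,ds$, and $(u_\eta,p_\eta,q_\eta)$ is the corresponding forward solution, with $q_\eta(0)=q(0)$. We seek $J'(\Gamma;\theta)=\partial_\eta J(\Gamma_\eta)$. All derivatives in $\eta$ are taken at $\eta=0$.

At the image of the point $x(s)$, the density $F(f,\Gamma_\eta)$ is a function of $(f,s,\eta)$. Its partial derivatives are denoted by $\partial_fF$, $\partial_sF$ and $F^1$. We take this function to be $C^3$ when $\theta$ is $C^4$, and we take $G\in C^1$ and $H\in C^2$.

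**Lagrangian and Eulerian derivatives.** Fix $t$, and let $M_q$ be the rigid displacement taking $\omega(t)$ to a nearby position $q$. Choose smooth cutoffs $\chi_\Gamma,\chi_\omega$ equal to one near $\Gamma$ and $\omega(t)$, respectively, and supported in small disjoint neighborhoods of these sets. Define
$$\Phi_{\eta,q}=I+\eta\chi_\Gamma\theta+\chi_\omega(M_q-I),\qquad \Phi_\eta=\Phi_{\eta,q_\eta(t)} .\tag{7}$$
Then $\Phi_\eta$ maps $\Omega(t)$ onto the perturbed fluid domain. Its derivative $\zeta=\partial_\eta\Phi_\eta$ equals $\theta$ on $\Gamma$. On $\omega(t)$ it equals the rigid field
$$\xi=\sum_iq_i^\star(t)\rho_i,\qquad q^\star=\partial_\eta q_\eta,\qquad q^\star(0)=0 .$$
The Lagrangian and Eulerian derivatives of a field $a_\eta$ are
$$a^\star=\partial_\eta(a_\eta\circ\Phi_\eta),\qquad a'=a^\star-(\nabla a)\zeta .\tag{8}$$
For a test function $\varphi$ in $\Omega(t)$, a change of variables gives
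$$\partial_\eta\int a_\eta\varphi=\int a^\star\varphi+a\operatorname{div}(\varphi\zeta)=\int a'\varphi .$$
So $a'$ is the derivative at fixed $x$ in the sense of distributions, and the prime commutes with spatial derivatives.

**Lemma 1.** *Let $\theta\in\Theta$ be of class $C^4$.*

*(a) The forward problem is solvable on $[0,T]$ for small $\eta$. The derivative $q^\star$ exists in $C^1([0,T])$, and $(u^\star,p^\star)$ exists in $H^1\times L^2$ at each time.*

*(b) The functional (5) may be differentiated under the integral signs:*
$$\begin{aligned}
J'(\Gamma;\theta)=\langle\nabla G,\xi\rangle_{\omega(T)}+\int_0^T\Big\{&\int_\Gamma\big[F^1+\partial_fF\cdot(jf)^\star+Kj^\star\big]ds\\
&+\langle g,u_1'\rangle_{\Gamma_L}+\int_{\Gamma_L}\partial_2\big(H(u_1)\theta_2\big)ds\Big\}dt .
\end{aligned}\tag{9}$$

*Proof.* See Appendix A.2. ∎

We call $\theta\in\Theta$ *regular* if (a) and (b) hold. These two properties are assumed throughout [2], and they are all that we use below. Some such hypothesis is needed: if $\theta$ is only $C^1$, the perturbed wall velocity need not lie in $H^{1/2}$, and $J(\Gamma_\eta)$ may be undefined.

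### 3.2. Shape derivative of the forward solution

The tangent vector $\tau+\eta\,\partial_s\theta$ to $\Gamma_\eta$ has length $j_\eta$ and direction $\tau_\eta$. Splitting $\partial_s\theta$ into its tangential and normal parts gives
$$j^\star=\partial_s\theta_s-\kappa\theta_n,\qquad \tau^\star=(\partial_s\theta_n+\kappa\theta_s)n,\qquad \ell^\star=-\int_0^\ell\kappa\theta_n\,ds .\tag{10}$$

**Lemma 2.** *Let $\theta$ be regular. At each time, $(u',p')$ is a periodic Stokes flow in $H^1\times L^2$, with stress $\sigma'$, and*
$$\langle\sigma'n,\rho_i\rangle_\gamma=0\qquad(i=1,2,3),\tag{11}$$
$$u'=\dot\xi-(\nabla u)\xi\qquad\text{on }\gamma\text{ and inside }\omega,\tag{12}$$
$$u'=\big[\ell^\star+(\kappa\ell-f_s)\theta_n\big]\tau+\ell(\partial_s\theta_n)n\qquad\text{on }\Gamma,\tag{13}$$
$$(jf)^\star=\sigma'n+\partial_s(\theta_sf-\theta_n\sigma\tau)\qquad\text{on }\Gamma.\tag{14}$$

*Proof.* The regularity follows from (8), and the Stokes equations are preserved because the prime commutes with spatial derivatives. In particular, $\sigma'n$ is defined in $H^{-1/2}$.

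For a fixed rigid field $\rho$, Green's formula turns the force and torque balance into $\int\sigma_\eta:D[\chi_\omega\rho]\,dV=0$. Here $D[\chi_\omega\rho]$ is a fixed test function, supported away from the boundaries. Hence $\sigma'$ satisfies the same identity, which is (11).

Each material point of the particle obeys $\dot x_\eta=u_\eta(x_\eta,t)$. Differentiating in $\eta$ gives $\dot\xi=u^\star$, which is (12).

On the wall, $u'=\ell^\star\tau+\ell\tau^\star-\theta_s\partial_su-\theta_n\partial_nu$. Inserting (3) and (10) gives (13).

For (14), let $Q=\pm r$ be the quarter turn with $Q\tau=n$ and $Qn=-\tau$ on the wall considered. Since $\operatorname{div}\sigma_\eta=0$, we can write $\sigma_\eta Q=\nabla\psi_\eta$ on a simply connected patch adjacent to the wall. We normalize $\psi_\eta\circ\Phi_\eta$ to have mean zero. It is then differentiable in $\eta$ with values in $H^1$, because its gradient is differentiable in $L^2$. Along the wall, $j_\eta\,(f_\eta\circ\Phi_\eta)=\partial_s(\psi_\eta\circ\Phi_\eta)$. Therefore
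$$(jf)^\star=\partial_s\psi^\star=\partial_s\big(\psi'+(\nabla\psi)\theta\big)=\sigma'n+\partial_s(\sigma Q\theta),$$
and $\sigma Q\theta=\theta_sf-\theta_n\sigma\tau$. ∎

### 3.3. Shape derivative of a generic functional

**Adjoint problem.** The adjoint state is a Stokes flow $(\hat u,\hat p)$ in the fluid part of the cell, with tractions $\hat f$ on $\Gamma$ and $\hat h$ on $\gamma(t)$. Its velocity is a periodic $H^2$ field, and
$$\hat u=\partial_fF\ \text{ on }\Gamma,\qquad \hat u\ \text{ is rigid on }\gamma(t),\qquad \hat p|_{\Gamma_L}-\hat p|_{\Gamma_0}=g .\tag{15}$$
Define the adjoint load on the particle by
$$\Lambda(v)=\langle\hat h,v\rangle_{\gamma(t)}+\langle g,v_1\rangle_{\Gamma_L\cap\omega(t)} .$$
The second term is present only while the particle meets the end section. The unknown rigid velocity in (15) is determined by
$$\frac{d}{dt}\Lambda(\rho_i)=\Lambda\big(\dot\rho_i-(\nabla u)\rho_i\big),\qquad \Lambda(\rho_i)\big|_{t=T}=-\langle\nabla G,\rho_i\rangle_{\omega(T)}\qquad(i=1,2,3).\tag{16}$$
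This is the costate equation $\dot\lambda=-(\nabla u)^{\mathsf T}\lambda$ of a tracer $\dot x=u(x,t)$, tested against rigid fields.

Since $\dot\rho_3=\dot\phi\,r\rho_3$, identity (4) puts the evolution equation in explicit form. For the force $\hat P=(\Lambda(e_1),\Lambda(e_2))$ and the torque $\hat M=\Lambda(\rho_3)$, it reads
$$\frac{d\hat P}{dt}=\dot\phi\,r\hat P-\int_\gamma h_s\hat h_s\,n\,ds,\qquad \frac{d\hat M}{dt}=-\int_\gamma h_s\hat h_s\,n\cdot\rho_3\,ds .\tag{17}$$

**Lemma 3.** *Problem (15)–(16) has a solution with $\Lambda(\rho_i)$ Lipschitz in $t$. It is unique up to the additive constant in $\hat p$.*

*Proof.* See Appendix A.3. ∎

**Shape derivative using the adjoint solution.** We can now prove the formula of [2].

**Proposition 4.** *For every regular $\theta\in\Theta$, and in particular for every $\theta\in\Theta$ of class $C^4$, the functional (5) satisfies*
$$\begin{aligned}
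J'(\Gamma;\theta)=\int_0^T\Big\{&\int_\Gamma\Big[F^1-(\partial_sF)\theta_s+\ell^\star\hat f_s-\ell(\partial_s\theta_n)(\hat p+2\tau\cdot\partial_s\hat u)\Big]ds+\int_{\Gamma_L}\partial_2\big(H(u_1)\theta_2\big)ds\\
&+\int_\Gamma\Big[(f_sn-p\tau)\cdot\partial_s\hat u+\kappa\ell\hat f_s-f_s\hat f_s-\kappa\,(F-f\cdot\partial_fF)\Big]\theta_n\,ds\Big\}dt .
\end{aligned}\tag{18}$$

*Proof.* We eliminate the unknown derivatives from (9) in three steps.

*The wall.* Since $\partial_fF=\hat u$ on $\Gamma$, the total derivative of $K$ along the wall is $\partial_sF-f\cdot\partial_s\hat u$. Insert (10) and (14), and integrate by parts on the closed curves $\Gamma^\pm$. The two terms $\theta_sf\cdot\partial_s\hat u$ cancel, leaving
$$\int_\Gamma\big[\hat u\cdot(jf)^\star+Kj^\star\big]ds=\langle\sigma'n,\hat u\rangle_\Gamma+\int_\Gamma\big[(\sigma\tau\cdot\partial_s\hat u-\kappa K)\theta_n-(\partial_sF)\theta_s\big]ds .\tag{19}$$

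*Reciprocity.* The Stokes flows $u'$ and $\hat u$ satisfy
$$\langle\sigma'n,\hat u\rangle_\Gamma+\langle\sigma'n,\hat u\rangle_\gamma=\langle\hat f,u'\rangle_\Gamma+\langle\hat h,u'\rangle_\gamma-\langle g,u_1'\rangle_{\Gamma_L\setminus\omega},$$
because Green's formula shows that both sides equal $\int_\Omega2D[u']:D[\hat u]\,dV$. The second term on the left vanishes by (11), as $\hat u$ is rigid on $\gamma$. Thus
$$\langle\sigma'n,\hat u\rangle_\Gamma+\langle g,u_1'\rangle_{\Gamma_L}=\langle\hat f,u'\rangle_\Gamma+\Lambda(u').\tag{20}$$

*The particle.* By the product rule, (16) and (12),
$$\frac{d}{dt}\Lambda(\xi)=\sum_i\Big[\dot q_i^\star\,\Lambda(\rho_i)+q_i^\star\,\Lambda\big(\dot\rho_i-(\nabla u)\rho_i\big)\Big]=\Lambda\big(\dot\xi-(\nabla u)\xi\big)=\Lambda(u').$$
Since $\xi=0$ at $t=0$, the final condition in (16) gives
$$\int_0^T\Lambda(u')\,dt=-\langle\nabla G,\xi\rangle_{\omega(T)} .\tag{21}$$

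Substituting (19), (20) and (21) into (9), we obtain
$$J'=\int_0^T\Big\{\int_\Gamma\big[F^1-(\partial_sF)\theta_s+(\sigma\tau\cdot\partial_s\hat u-\kappa K)\theta_n+\hat f\cdot u'\big]ds+\int_{\Gamma_L}\partial_2\big(H(u_1)\theta_2\big)ds\Big\}dt .$$
Here $\sigma\tau$ is given by (3), $u'$ is given by (13), and $\hat f_n=-\hat p-2\tau\cdot\partial_s\hat u$ by (2). This is (18). ∎

**Remark 5** (comparison with the adjoint problem of [2]). Conditions (15) and the final condition are those of [2], except that the integral over $\Gamma_L\cap\omega$ is not written there. In our notation, the evolution equation of [2] is
$$\langle\dot{\hat h},\rho_i\rangle_\gamma=-\langle\hat h,(\nabla u)\rho_i\rangle_\gamma-\hat\varrho\,\langle h,r\rho_i\rangle_\gamma,$$
where $\hat\varrho$ is the angular velocity of $\hat u$ on $\gamma$. By (1), this is (17) with $\hat\varrho\,m$ added to the torque equation, where $m=\langle h,x\rangle_\gamma$. Adding a constant $c$ to $p$ changes $m$ by $2c|\omega|$. If the constant is chosen so that $m=0$, the two evolution equations coincide and Proposition 4 is the statement of [2].

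For other choices, including the zero-mean pressure of the weak formulation in [2], the extra term should be dropped. If it is kept, the third step of our proof shows that $J'$ equals the right-hand side of (18) minus $\int_0^T\hat\varrho\,m\,\phi^\star dt$. The term arises from setting $\rho_3^\star=0$ when the torque balance is differentiated. In fact $\rho_3^\star=-\phi^\star(x-X)$, so that $\langle h^\star,\rho_3\rangle_\gamma=m\phi^\star$.

### 3.4. Functionals of the pumping problem

Each of the following functionals satisfies (6). For each, let $B$ be computed from its own adjoint state:
$$B=\int_0^T\!\!\int_\Gamma\big[(\kappa\ell-f_s)\hat f_s\theta_n+\ell^\star\hat f_s-\ell\hat p\,\partial_s\theta_n\big]ds\,dt .$$

**Dissipation.** Here $F=f\cdot(\ell\tau+e_1)$ and $G=H=0$. Then $K=0$, $\partial_s\hat u=\kappa\ell n$, and $F^1-(\partial_sF)\theta_s=\ell^\star f_s-\ell p\,\partial_s\theta_n$. Hence
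$$J'=B+\int_0^T\!\!\int_\Gamma\big[\kappa\ell f_s\theta_n+\ell^\star f_s-\ell p\,\partial_s\theta_n\big]ds\,dt .$$

**Net particle motion.** Up to a constant, this is (5) with $G=x_1/|\omega|$ and $F=H=0$. Hence $J'=B$.

**Mean flux through the end section.** Here $H=u_1/T$ and $F=G=0$. Hence
$$J'=B+\frac1T\int_0^T\big[(u_1\theta_2)(z^+)-(u_1\theta_2)(z^-)\big]dt .$$

These are the three formulas of [2, Sec. 3.4].

## 4. Conclusions

The boundary formula for the shape derivative follows from the reciprocal theorem once the flow is differentiated at fixed points of space. The particle enters through two facts only: the derivative flow exerts no force or torque on it, and its material points move with the flow. The argument therefore applies to any finite number of particles that avoid contact, with one copy of (16) for each.

## Appendix A. Proofs

This appendix establishes the existence statements, which are assumed in [2].

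### A.1. Dependence of Stokes flows on the geometry

We use the standard solvability theorem for the Stokes system [3], [12, Ch. I, §2]. Let $k\in\{0,1\}$, and let $\Omega$ be bounded and connected with $C^{k+2}$ boundary. Given $(b,d,v_0)\in H^k\times H^{k+1}\times H^{k+3/2}(\partial\Omega)$ with $\int_\Omega d=\int_{\partial\Omega}v_0\cdot n$, the problem
$$-\Delta v+\nabla\pi=b,\qquad \operatorname{div}v=d,\qquad v|_{\partial\Omega}=v_0$$
has a solution in $H^{k+2}\times H^{k+1}$, unique up to a constant in $\pi$. Existence is variational and regularity is local, so the theorem holds on the cylinder as in the plane. Equivalently, the map
$$(v,\pi,c)\mapsto\Big(-\Delta v+\nabla\pi,\ \operatorname{div}v-c,\ v|_{\partial\Omega},\ \int_\Omega\pi\Big)$$
is an isomorphism from $H^{k+2}\times H^{k+1}\times\mathbb R$ onto $H^k\times H^{k+1}\times H^{k+3/2}(\partial\Omega)\times\mathbb R$. Compatible data give $c=0$.

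Fix a time $t_0$ and a field $\theta$ of class $C^4$. For $(\eta,q)$ near $(0,q(t_0))$, pull the Stokes system back to $\Omega(t_0)$ by the map $\Phi_{\eta,q}$ of (7). This replaces $\nabla$ by $(\nabla\Phi_{\eta,q})^{-\mathsf T}\nabla$, whose coefficients depend smoothly on $(\eta,q)$ in $C^3$. The operator above therefore depends smoothly on $(\eta,q)$, and so does its inverse. Finitely many such neighborhoods cover the trajectory.

Let $u^0$ be the periodic Stokes flow equal to $\ell_\eta\tau_\eta$ on the wall and to zero on the particle. For $i=1,2,3$, let $u^i$ vanish on the wall and equal $\rho_i$ on the particle. These data have zero flux and depend smoothly on $(\eta,q)$ in $C^3$. The four flows, pulled back, are thus smooth functions of $(\eta,q)$ in $H^3\times H^2$. Write $h^i$ for their tractions on the particle. The resistance matrix
$$A_{ik}=\langle h^k,\rho_i\rangle_\gamma=\int_\Omega2D[u^i]:D[u^k]\,dV\qquad(1\le i,k\le3)$$
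is positive definite, because a strain-free field that vanishes on the wall is zero.

Problem (1) now says that $u=u^0+\sum_k\dot q_ku^k$ and
$$\sum_kA_{ik}\dot q_k=-\langle h^0,\rho_i\rangle_\gamma .\tag{22}$$
This is an ordinary differential equation $\dot q=W(\eta,q)$ with $W$ smooth. Either normalization of $p$ subtracts a constant that is smooth in $(\eta,q)$.

### A.2. Proof of Lemma 1

By smooth dependence on parameters in (22), $q_\eta(t)$ exists on $[0,T]$ for small $\eta$ and is smooth in $(\eta,t)$. Together with A.1, this proves (a), with derivatives in $H^3\times H^2\subset C^1\times C^0$.

For (b), the first term of (5) has derivative $\langle\nabla G,\xi\rangle_{\omega(T)}$, since rigid displacements preserve area. On the wall, the pulled-back traction is smooth in $(\eta,t)$ with values in $C^0(\Gamma)$. We may therefore differentiate under the integrals, and
$$(jF)^\star=F^1+\partial_fF\cdot f^\star+Fj^\star=F^1+\partial_fF\cdot(jf)^\star+Kj^\star .$$

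Finally, the extended velocity $u_\eta(x,t)$ is Lipschitz in $(x,\eta)$, uniformly in $t$. Write $u_\eta=(u_\eta\circ\Phi_\eta)\circ\Phi_\eta^{-1}$. The chain rule shows that its first component has $\eta$-derivative $u_1'(x)$ wherever $u_1$ is differentiable, hence almost everywhere on $\Gamma_L$ (Section 2.2). Dominated convergence gives the term $\langle g,u_1'\rangle_{\Gamma_L}$. The endpoints of the section move vertically with speeds $\theta_2(z^\pm)$, which contributes $[H(u_1)\theta_2]_{z^-}^{z^+}$. This is the last term of (9). ∎

### A.3. Proof of Lemma 3

At each time, $g$ is a Lipschitz function of $x_2$, which we extend by constants beyond $z^\pm$. Put $\hat p=\tilde p+x_1g(x_2)$ in the cell. The pressure jump is then replaced by the bounded body force $-\nabla(x_1g)$ in a periodic problem for $(\hat u,\tilde p)$. The wall velocity $\partial_fF$ lies in $H^{3/2}(\Gamma)$ because $f$ does, and it has zero flux by (6).

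By A.1 with $k=0$, problem (15) has a solution $\hat u^0\in H^2$ vanishing on $\gamma$. Its general solution is $\hat u^0+\sum_{k=1}^3c_ku^k$, for which the vector $\lambda=(\Lambda(\rho_i))_i$ has the form $\lambda^0+Ac$. Since $A$ is invertible, the solution is an affine function of $\lambda$. The constant in $\hat p$ affects neither $\lambda$ nor $\hat h_s$.

Thus (17) is a linear inhomogeneous differential system for $\lambda\in\mathbb R^3$. The data above are bounded and measurable in $t$, and the pulled-back solution operators of A.1 are continuous in $t$. The system therefore has bounded measurable coefficients, and it has exactly one Lipschitz solution with the final value prescribed in (16). ∎
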